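# A context free language with a universal syntactic concept lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark proved that the syntactic concepts of a language form a residuated lattice. We prove a converse in which the language is fixed in advance. There is one context free language over two letters whose concept lattice contains every nontrivial countable residuated lattice, and every nontrivial concept lattice of a language. The embeddings preserve the product, the residuals, joins, meets and bounds, but not the unit. The full Lambek calculus without the unit constant is therefore strongly complete for this one lattice. The exception is necessary: if the unit must be preserved, no countable family of languages suffices. When the language may depend on the algebra, we preserve the unit over two letters, using a context free language if the algebra is computable. We also give a negative answer to a question of Kuznetsov about the zero constant.

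## 1 Introduction

What laws does the syntactic concept lattice of a language obey, if we know that the language is context free? Clark [1] showed that for any language $L$ the concepts form a residuated lattice $\mathfrak B(L)$, and based a grammatical formalism on finite parts of it. For regular languages the lattice is finite. One might hope that context free languages, or at least those that the formalism can represent, also have lattices of a special kind, with further laws that a learner could use.

For arbitrary languages the question has been studied as a completeness problem for the Lambek calculus. Wurm [2, 3] represents a residuated lattice by taking two letters for each element, one to serve as a factor and one as an upper bound, and letting the true inequalities be the sentences. Kuznetsov [4], in the closest work to ours, proves strong completeness, adds iteration, gives a reduction to two letters, and shows that the zero constant can have its natural meaning if the unit is given up. In these constructions the language is built from the algebra and records its inequalities. It is regular when the algebra is finite, but in general it is not even recursive.

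Here we show that a single context free language will do for all of these algebras. We keep Wurm's two kinds of letter, but replace each letter by infinitely many strings, each carrying a finite table of the situations in which it is grammatical. The language only checks that some table has been obeyed, and the algebra is encoded in the choice of strings. Letting the input carry its own instructions is an idea familiar from Greibach's hardest context free language [5]. The difficulty in our setting is that products and joins depend on *all* contexts, including those whose tables have nothing to do with the algebra being represented.

We establish the following results:

1. one context free language over two letters whose concept lattice contains every nontrivial residuated lattice with a countable dense subset, with everything but the unit preserved (Theorem 1);
2. a representation over two letters that preserves the unit, by a context free language when the algebra is computable (Theorem 2);
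3. a proof that no countable family of languages is universal if the unit is preserved (Theorem 3);
4. the consequences for the Lambek calculus, an answer to the question on the zero constant in [4], and a universal language within the class defined by Clark's grammars.

## 2 Concepts and embeddings

Alphabets are finite unless we say otherwise, and $\lambda$ is the empty string. Fix $L\subseteq\Sigma^*$. A context $(l,r)$ *accepts* $w$ if $lwr\in L$, and otherwise *rejects* it. It accepts a set if it accepts every member. The closure $W''$ of a set $W$ consists of the strings accepted by every context that accepts $W$.

We identify a concept with its closed set of strings. In $\mathfrak B(L)$ a meet is an intersection, a join is the closure of a union, and

$$X\circ Y=(XY)'',\quad X\backslash Y=\{w: Xw\subseteq Y\},\quad Y/X=\{w:wX\subseteq Y\},\quad \mathbf 1=\{\lambda\}''.$$

The greatest concept is $\Sigma^*$. The least is $Z=\{w:\Sigma^*w\Sigma^*\subseteq L\}$.

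A *residuated lattice* is a lattice with a monoid structure and two operations such that $xy\le z$ iff $y\le x\backslash z$ iff $x\le z/y$. Its product distributes over all existing joins, and each set $\{x:pxq\le d\}$ has a greatest element. It is *nontrivial* if it has at least two elements.

**Definition 1.** *A subset $D$ of a residuated lattice $A$ is dense if $1\in D$ and every element of $A$ is both the join of a nonempty subset of $D$ and the meet of a nonempty subset of $D$. We call $A$ separable if it has a countable dense subset.*

Countable algebras are separable. So is every $\mathfrak B(L)$: take the two bounds and the concepts determined by a single string or a single context.

**Definition 2.** *An embedding is an injective map that preserves the product, both residuals, and all existing nonempty joins and meets. It is unital if it also preserves the unit.*

We will obtain embeddings by giving values to strings. Let $D$ be dense in $A$, let $L\neq\Sigma^*$, and let $v$ be a partial function from $\Sigma^*$ to $A$. An inequality involving an undefined value counts as false. We need three conditions.

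- **(V1)** $v(\lambda)=1$, and $v(uw)\le v(u)v(w)$ whenever $u$ and $w$ have values.
- **(V2)** Suppose that $w\notin Z$, that $c,c',d\in D$, and that $c\,v(w)\,c'\le d$ is false. Then there are strings $u,u'$ with values $c,c'$, and a context that accepts every string of value at most $d$ but rejects $uwu'$.
- **(V3)** For each context $f$ there is a set $I_f\subseteq A$, empty or of the form $\{x:x\le t\}$, such that $f$ accepts every string with value in $I_f$. Moreover, if $c,c'\in D$ and $cc'\notin I_f$, then $f$ rejects some $uu'$ with $v(u)=c$ and $v(u')=c'$.

**Lemma 1.** *Under these conditions $h(x)=Z\cup\{w:v(w)\le x\}$ is an embedding of $A$ in $\mathfrak B(L)$, and $\mathbf 1\le h(x)$ iff $1\le x$.*

*Proof.* The map is monotone and sends nonempty meets to intersections. By (V1) and $\Sigma^*Z\Sigma^*\subseteq Z$ we have $h(x)h(y)\subseteq h(xy)$. Since $L\ne\Sigma^*$ we have $\lambda\notin Z$, so $\lambda\in h(x)$ iff $1\le x$.

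To see that $h(x)$ is closed, let $w\notin h(x)$. Choose $d\in D$ above $x$ such that $v(w)\le d$ is false. Condition (V2) with $c=c'=1$ gives $u,u'$ and a context $(l,r)$. Then $(lu,u'r)$ accepts $h(x)$ and rejects $w$.

If $x\not\le y$, choose $c\le x$ and $d\ge y$ in $D$ with $c\not\le d$. Condition (V2) with $w=\lambda$ and $c'=1$ gives $uu'\in h(x)\setminus h(y)$. So $h$ is injective.

We already know that $h(x\backslash y)\subseteq h(x)\backslash h(y)$. If $w\notin h(x\backslash y)$, there are $c\le x$ and $d\ge y$ in $D$ for which $c\,v(w)\le d$ is false. By (V2) there are $u\in h(x)$ and $u'\in h(1)$ with $uwu'\notin h(d)$. Hence $uw\notin h(y)$, and $w\notin h(x)\backslash h(y)$. The other residual is symmetric.

Suppose $f$ accepts $h(x)h(y)$. By (V3), $I_f$ contains every $cc'$ with $c\le x$ and $c'\le y$ in $D$. It is therefore nonempty and contains their join $xy$. So $f$ accepts $h(xy)$, which proves $h(x)\circ h(y)=h(xy)$.

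Finally, suppose $f$ accepts a nonempty union $\bigcup_i h(x_i)$, where $x=\bigvee_i x_i$ exists. Taking $c'=1$ in (V3), we see that $I_f$ contains each $c\in D$ below some $x_i$. So it contains $x$, and $f$ accepts $h(x)$. ∎

## 3 Blocks

Let $\Sigma=\{a,b\}$ and $\Delta=\{a,b,\square,\#,\dagger\}$. Choose an injective map $\kappa:\Delta\to\{ba,bba\}^3$ and extend it to a homomorphism, which is also injective.

**Definition 3.** *A block is a string $\langle t\rangle=aaa\,\kappa(t)\,bbb$ with $t\in\Delta^*$. We write $B$ for the regular set of all blocks. For $P,Q\in\{a,b,\square\}^*$, the block $\langle t\rangle$ lists the pair $(P,Q)$ if $\dagger P^R\#Q^R\dagger$ is a substring of $t$, where $R$ denotes reversal.*

For any finite set of pairs there are arbitrarily long blocks that list exactly those pairs, since we can pad with $\dagger$. A block is longer than either member of a pair that it lists.

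**Lemma 2.** *Distinct occurrences of blocks in a string are disjoint.*

*Proof.* In a block, $aaa$ occurs only as a prefix and $bbb$ only as a suffix. If one occurrence starts within another, its initial $aaa$ lies wholly within the other, because the latter ends in $b$. So they start at the same position, and both end with the next $bbb$. ∎

The symbol $\square$ is a wildcard. An *instance* of a string over $\{a,b,\square\}$ is obtained by replacing each $\square$, independently, with a string from $\Sigma^*$. For a regular set $\mathcal R\subseteq\{a,b,\square\}^*$, let $J(\mathcal R)$ be the set of instances of strings $P\beta Q$, where $P,Q\in\mathcal R$ and the block $\beta$ lists $(P,Q)$.

**Lemma 3.** *$J(\mathcal R)$ is context free.*

*Proof.* The set of these strings $P\beta Q$ is the concatenation of the linear languages

$$\{P\,aaa\,\kappa(s\dagger P^R):P\in\mathcal R,\ s\in\Delta^*\}\quad\text{and}\quad\{\kappa(\#Q^R\dagger t)\,bbb\,Q:Q\in\mathcal R,\ t\in\Delta^*\}.$$

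Now substitute $\Sigma^*$ for $\square$. ∎

Given a countable dense set $D$, we make each natural number either a *value index* or a *bound index*, and give it a *label* in $D$, using every combination of kind and label infinitely often. In each of the next two sections we choose blocks $\beta_0,\beta_1,\dots$ of strictly increasing length, which we call *active*. An active block is a *value block* or a *bound block*, and has a label, according to its index.

## 4 Universal language

**Definition 4.** *Let $E$ be the set of strings containing two occurrences of blocks of the same length, and let*

$$U=E\cup J\big((B\cup\{\square\})^*\big).$$

Since $B$ is regular, $E$ is context free. Thus $U$ is context free, and $\lambda\notin U$. No algebra is mentioned in this definition.

**Theorem 1.** *Every nontrivial separable residuated lattice $A$ has an embedding $h$ in $\mathfrak B(U)$. It preserves the least and greatest elements when they exist, and $\mathbf 1\le h(x)$ iff $1\le x$.*

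The Dedekind–MacNeille completion of $A$ is a complete residuated lattice. It contains $A$ as a subalgebra, preserves its existing joins and meets, and consists of elements that are both joins and meets of subsets of $A$ [6, Chapter 3]. So it is separable too, and we may assume that $A$ has bounds $\bot$ and $\top$. Note that $\bot$ is absorbing, that $\top\top=\top$, and that $1\ne\bot$.

We first choose the active blocks. A *scheme* is a finite sequence of indices and wildcards with no repeated index and no two adjacent wildcards. Its value is the product, in order, of the label of each value index and of $\top$ for every other symbol. A scheme is *true* if its value is $\bot$, or if it has the form $i\,\sigma\,j$, where $i,j$ are bound indices and the value of $\sigma$ is at most the label of $i$.

Only finitely many schemes have $n$ as their largest index. Suppose $\beta_0,\dots,\beta_{n-1}$ have been chosen. For each true scheme $\pi\,n\,\rho$ with largest index $n$, replace every index $i$ in $\pi$ and $\rho$ by $\beta_i$, obtaining a pair $(P,Q)$. Let $\beta_n$ be a block, longer than its predecessors, that lists exactly these pairs.

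*Example 1.* Suppose $0$ and $1$ are bound indices labelled $d$, and $2$ is a value index labelled $c$, where $c\top\le d$. The scheme $0\,2\,\square\,1$ is true. So $\beta_2$ lists $(\beta_0,\square\beta_1)$, and $U$ contains $\beta_0\beta_2\Sigma^*\beta_1$.

By Lemma 2 a string $w$ divides uniquely into its blocks and the remaining single letters. Let $v(w)$ be the product, in order, of the label of each value block and of $\top$ for every other piece.

When two strings are concatenated, at most one new block appears. It replaces single letters whose values multiply to $\top$, so (V1) holds. No new block appears if $u$ ends with a block or $w$ begins with one, and in that case $v(uw)=v(u)v(w)$.

Call a string $w$ *true* if $v(w)=\bot$, or if $w=\gamma s\gamma'$, where $\gamma,\gamma'$ are bound blocks and $v(s)$ is at most the label of $\gamma$.

**Lemma 4.** *Every true string is in $U$. If an active block $\beta$ lists $(P,Q)$, then every instance of $P\beta Q$ is true.*

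*Proof.* Let $w$ be true and not in $E$. Replace each active block by its index, and each maximal nonempty stretch of other material by $\square$. The result is a scheme, and it is true because $\top\top=\top$. It contains an index, since neither $1$ nor $\top$ equals $\bot$. The block with the largest index lists the corresponding pair, so $w\in U$.

The second statement follows from (V1), since a string substituted for a wildcard has value at most $\top$. ∎

Inactive blocks may list anything at all, so $U$ also contains strings that are not true. The next lemma controls them. Informally, a short block can only see a long one through a wildcard.

**Lemma 5.** *Let $\alpha_1,\dots,\alpha_k$ be distinct active blocks, each longer than all of the strings $s_0,\dots,s_k$. If $w=s_0\alpha_1s_1\cdots\alpha_ks_k\in U$, then either $w$ is true or $s_0\Sigma^*s_1\cdots\Sigma^*s_k\subseteq U$.*

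*Proof.* By Lemma 2, the blocks of $w$ are the $\alpha_i$ and the blocks of the $s_j$. If two have the same length, neither is an $\alpha_i$, and the second alternative holds.

Otherwise $w$ is an instance of some $P\beta Q$, where $\beta$ lists $(P,Q)$ and $P,Q\in(B\cup\{\square\})^*$. If $\beta$ is one of the $\alpha_i$, then $w$ is true by Lemma 4. If not, $\beta$ lies in some $s_j$. Then $\beta$ and all the blocks of $P$ and $Q$ are shorter than each $\alpha_i$, so their occurrences are disjoint from the $\alpha_i$. Each $\alpha_i$ therefore lies in a stretch matched by consecutive wildcards. Replacing the $\alpha_i$ by arbitrary strings gives another instance of $P\beta Q$. ∎

*Proof of Theorem 1.* For (V2), let $w\notin Z$ and $c\,v(w)\,c'\not\le d$. Choose four distinct active blocks longer than $w$: value blocks $u,u'$ labelled $c,c'$, and bound blocks $\gamma,\gamma'$ labelled $d$. By Lemma 4, $(\gamma,\gamma')$ accepts every string of value at most $d$.

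The string $\gamma uwu'\gamma'$ is not true. Indeed $v(uwu')=c\,v(w)\,c'\not\le d$, and the value of the whole string is at least $v(uwu')$, which is not $\bot$. If this string were in $U$, Lemma 5 would give $w\in Z$. So $(\gamma,\gamma')$ rejects $uwu'$.

For (V3), let $f=(l,r)$. If $l\Sigma^*r\subseteq U$, take $I_f=A$. Otherwise there are two cases.

- If $l=\gamma l_1$ and $r=r_1\gamma'$ for bound blocks $\gamma,\gamma'$, with $\gamma$ labelled $d$, take $I_f=\{x:v(l_1)\,x\,v(r_1)\le d\}$.
- If not, take $I_f=\{x:v(l)\,x\,v(r)\le\bot\}$.

In both cases $v(w)\in I_f$ makes $lwr$ true, by (V1). If $cc'\notin I_f$, choose distinct value blocks $u,u'$ labelled $c,c'$ and longer than $lr$. Any bound block of $luu'r$ lies in $l$ or in $r$, so the definition of $I_f$ shows that $luu'r$ is not true. By Lemma 5 it is not in $U$.

Lemma 1 now gives the embedding. As $v$ is total, $h(\top)=\Sigma^*$. If $v(w)=\bot$ then every $lwr$ is true, so $h(\bot)=Z$. ∎

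Two letters are needed, because the concept lattice of a unary language is commutative. Nor could $U$ be regular, because its lattice would then be finite.

## 5 The unit

To preserve the unit, every context that accepts $\lambda$ must accept $h(1)$. Such a context may cut a sentence in the middle of a block, so we must now allow blocks to be nested.

Starting from a string over $\Sigma$, delete occurrences of blocks one at a time until none remains. Each deletion removes a set of positions of the original string. We call this set a *cell*, and identify it with the block that it spells when speaking of its length, kind or label. Its *span* is the substring from its first position to its last, and its *gaps* are the substrings between its consecutive positions. A cell is *inside* another if it lies in a gap of the other. A string is *complete* if its cells cover all of its positions.

**Lemma 6.** *The cells do not depend on the order of deletion. Every cell of $w$ is a cell of $lwr$, and if $w$ is complete the other cells of $lwr$ are those of $lr$. Two cells have disjoint spans unless one is inside the other. Spans and gaps are complete.*

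*Proof.* By Lemma 2, either of two different first deletions can be followed by the other, with the same result. The first statement follows by induction on length. For the second, perform the deletions in $w$ first.

A cell is contiguous at the moment of its deletion. So its span contains no position of a cell deleted later, which gives the third statement. It also follows that each gap has been emptied by deletions lying within that gap, which gives the fourth. ∎

An algebra is *computable* if its domain is a decidable set of numbers and its operations are computable.

**Theorem 2.** *Every separable residuated lattice $A$ has a unital embedding in $\mathfrak B(L)$ for some $L\subseteq\{a,b\}^*$. If $A$ is computable, $L$ can be chosen context free.*

*Proof.* For the first statement, any active blocks of increasing length will do. Let $S$ be the set of strings that have an inactive cell, or two cells of equal length, or a cell inside a longer one. By Lemma 6, $S$ is closed under adding prefixes and suffixes and under inserting complete strings.

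Order the cells of a string by their first positions. If $w$ is complete and all its cells are value blocks, let $v(w)$ be the product of their labels. Otherwise leave $v(w)$ undefined. Condition (V1) is immediate.

A *statement* is a complete string whose cells are all active and include exactly one bound block. It is *correct* if the product of the labels of its value blocks is at most the label of its bound block. Let $L$ consist of $S$ and the correct statements. Then $\lambda\notin L$ and $S\subseteq Z$.

For (V2), choose distinct active blocks longer than $w$: value blocks $u,u'$ labelled $c,c'$ and a bound block $\gamma$ labelled $d$. The context $(\gamma,\lambda)$ accepts every string of value at most $d$. The cells of $\gamma uwu'$ are $\gamma,u,u'$ and those of $w$. Since $w\notin S$, this string is not in $S$. Since $c\,v(w)\,c'\le d$ is false, it is not a correct statement.

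For (V3), let $f=(l,r)$. If $lr\in S$, take $I_f=A$. Suppose $lr\notin S$. If $lr$ is not a statement, take $I_f=\emptyset$. If it is a statement whose bound block is labelled $d$, take $I_f=\{x:pxq\le d\}$, where $p$ and $q$ are the products of the labels of the value cells starting in $l$ and in $r$ respectively.

In these last two cases, if $w$ has a value, then $lwr$ is a correct statement iff $v(w)\in I_f$. Also $luu'r\notin S$ for any distinct value blocks $u,u'$ longer than $lr$. This proves (V3).

If $f$ accepts $\lambda$, then $lr$ is in $S$ or is a correct statement, so $1\in I_f$ and $f$ accepts $h(1)$. Thus $h(1)=\{\lambda\}''$, and the embedding of Lemma 1 is unital.

Now let $A$ be computable. Take $D=A$ and assign kinds and labels computably. We will choose the active blocks so that:

(a) $\beta_n$ lists exactly the pairs $(l,r)\in\Sigma^*\times\Sigma^*$ such that $l\beta_nr$ is a correct statement and the cells of $lr$ are distinct members of $\{\beta_0,\dots,\beta_{n-1}\}$;

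(b) the inactive blocks form a context free language.

The pairs in (a) satisfy $|lr|\le\sum_{i<n}|\beta_i|$. By Lemma 6 they can be computed from $n$ and the earlier blocks, without knowing $\beta_n$.

For a deterministic Turing machine with unary input, let $K_n\in\{a,b\}^*$ be its halting computation on input $n$, written in a fixed canonical form with a fixed length code for each symbol. Let $t_n\in\Delta^*$ be its output, and put $\beta_n=\langle K_nt_n\rangle$.

By Kleene's recursion theorem a machine may use its own description [7]. So there is a machine that, on input $n$, simulates itself on the smaller inputs to obtain $\beta_0,\dots,\beta_{n-1}$, and then outputs a table of the pairs in (a). The table begins with $\dagger$ and is padded to be longer than the earlier blocks. By induction the machine always halts. The lengths increase, and (a) holds because $K_n$ contains no $\dagger$.

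The strings that are not halting computations of a given machine form a context free language [8]. A pushdown automaton can also guess and verify a discrepancy between the output in the last configuration and the text from the first $\dagger$ onwards. Hence $\Delta^*\setminus\{K_nt_n:n\ge0\}$ is context free, and (b) follows.

We claim that $L=S\cup J(\Sigma^*)$. A string of $J(\Sigma^*)\setminus S$ is licensed by an active block, so it is a correct statement by (a). Conversely, a correct statement outside $S$ has distinct cells, and the longest has no cell inside it. That cell is therefore contiguous, and by (a) it lists its own context.

By Lemma 3 it remains to show that $S$ is context free. The complete strings are generated by the rules $H\to\lambda$, $H\to HH$ and $H\to\sigma_1H\sigma_2\cdots H\sigma_k$, where the $\sigma_i$ are letters and $\sigma_1\cdots\sigma_k\in B$. The right hand sides form a regular set, so this language is context free. Let $W$ consist of:

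- the inactive blocks;
- the strings $\beta s\beta'$ with $\beta,\beta'\in B$, $s\in\Sigma^*$ and $|\beta|=|\beta'|$;
- the strings $s\beta s'$ with $s,s'\ne\lambda$, with $\beta,ss'\in B$, and with $|\beta|\le|ss'|$.

The last two sets can be recognised with one counter, so $W$ is context free. By substitution, so is the set $\widetilde W$ obtained by inserting complete strings after the letters of members of $W$.

Since $W\subseteq S$, we have $\Sigma^*\widetilde W\Sigma^*\subseteq S$. For the converse we use Lemma 6. An inactive cell, or two cells of equal length with disjoint spans, gives a substring in $\widetilde W$ of the first or second kind. If a cell is inside one at least as long, then somewhere along the chain of nested cells between them, a cell is *immediately* inside one at least as long. The span of the latter is a substring of the third kind. So $S=\Sigma^*\widetilde W\Sigma^*$. ∎

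## 6 Limits of the representation

### 6.1 Countable families

It is natural to ask whether the two theorems can be combined, to give one language and unital embeddings. They cannot, however complex the language is allowed to be.

**Theorem 3.** *For every countable family of languages over countable alphabets, there is a commutative residuated lattice on four generators that has no unital embedding in any of their concept lattices. This holds even if only finite joins and meets need be preserved.*

Let $M$ be the free lattice on $g_1,g_2,g_3$. Whitman [9] proved that $M$ has a sublattice freely generated by an infinite sequence $z_0,z_1,\dots$. Write $z_n=\tau_n(g_1,g_2,g_3)$ for a lattice term $\tau_n$. For any lattice term $\tau$, let $\tau^\partial$ be the result of exchanging $\wedge$ and $\vee$. Given elements $x_1,\dots,x_4$ of a residuated lattice, put

$$p_i=1/(x_1\cdots x_i),\qquad q_i=(x_{i+1}\cdots x_4)\backslash 1\qquad(i=1,2,3),$$

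and write $p$ and $q$ for these two triples.

**Definition 5.** *Let $X$ be a nonempty proper subset of $\mathbb N$. The quadruple $(x_1,\dots,x_4)$ realises $X$ if*

$$x_1x_2x_3x_4\not\le1,\qquad 1\le\tau_n(p)\ \text{ for } n\in X,\qquad 1\le\tau_n^\partial(q)\ \text{ for } n\notin X.$$

**Lemma 7.** *If the alphabet of $L$ is countable, only countably many sets are realised in $\mathfrak B(L)$.*

*Proof.* Put $x=x_1x_2x_3x_4$. We have $p_ixq_i\le1$ for each $i$. Since the product is monotone and distributes over joins, induction on $\tau$ gives $\tau(p)\,x\,\tau^\partial(q)\le1$. So the inequalities $1\le\tau_n(p)$ and $1\le\tau_n^\partial(q)$ together imply $x\le1$. A quadruple therefore realises at most one set.

Suppose a quadruple of concepts realises $X$. There are strings $w_i\in x_i$ with $w_1w_2w_3w_4\notin\mathbf 1$. Replacing each $x_i$ by $\{w_i\}''$ can only increase the $p_i$ and $q_i$, so the new quadruple also realises $X$. There are only countably many quadruples of strings. ∎

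**Lemma 8.** *Every nonempty proper subset $X$ of $\mathbb N$ is realised in some commutative residuated lattice.*

*Proof.* Let $\Phi$ be the filter of $M$ generated by $\{z_n:n\in X\}$, and $\Psi$ the ideal generated by the other $z_n$. They are disjoint, since the $z_n$ are free generators of their sublattice.

Add a symbol $\varepsilon$, and extend the order of $M$ to a relation $\sqsubseteq$ as follows: $\varepsilon\sqsubseteq m$ iff $m\in\Phi$; $m\sqsubseteq\varepsilon$ iff $m\in\Psi$; and $\varepsilon\not\sqsubseteq\varepsilon$. As $\Phi\cap\Psi=\emptyset$, for all $m,m'\in M\cup\{\varepsilon\}$ we have

$$m\sqsubseteq k\sqsubseteq m'\text{ with }k\in M\quad\Longrightarrow\quad m\sqsubseteq m'.\tag{1}$$

Take an alphabet consisting of $e_1,\dots,e_4$, the elements $m$ of $M$, and copies $\overline m$ of them. Suppose a string repeats no $e_i$, and has at most one letter $m$ and at most one letter $\overline{m'}$. Its *type* is $(T,m,m')$, where $T=\{i:e_i\text{ occurs}\}$ and an absent letter is recorded as $\varepsilon$. Let $N$ consist of $\lambda$ and the following strings:

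- (N0) those that repeat some $e_i$, or contain $e_1$ and $e_4$ but not all four $e_i$;
- (N1) those of type $(\{1,\dots,i\},m,\varepsilon)$ with $m\sqsubseteq g_i$, for $i=1,2,3$;
- (N2) those of type $(\{j+1,\dots,4\},\varepsilon,m')$ with $g_j\sqsubseteq m'$, for $j=1,2,3$;
- (N3) those of type $(\{1,2,3,4\},m,m')$ with $m\sqsubseteq m'$.

This language is closed under permutation, so $\mathfrak B(N)$ is commutative. It is a phase space in the sense of Girard [10].

It is also closed under concatenation. Every nonempty member of $N$ with no repeated $e_i$ contains $e_1$ or $e_4$. So if the product of two nonempty members repeats no $e_i$, one falls under (N1) and the other under (N2), with $i\le j$. The product falls under (N0) if $i<j$, and under (N3), by (1), if $i=j$. It follows that $\mathbf 1=N$.

For a string $t$, consider $\{m\in M:tm\in N\}$. This set is empty, or all of $M$ with $t$ in (N0), or of the form $\{m:m\sqsubseteq k\}$ arising from (N1) or (N3). So it is empty or an ideal. If it meets $\Phi$, then $t\in N$, by (1). Writing $[m]$ for $\{m\}''$, we obtain

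$$[m\wedge m']\le[m]\wedge[m'],\qquad [m\vee m']\le[m]\vee[m'],\qquad \mathbf 1\le[m]\ \text{ for } m\in\Phi .$$

Put $x_i=[e_i]$. Since $g_ie_1\cdots e_i\in N$, we have $[g_i]\le p_i$. By induction $[\tau(g_1,g_2,g_3)]\le\tau(p)$ for every lattice term $\tau$. Hence $\mathbf 1\le[z_n]\le\tau_n(p)$ for $n\in X$.

Dually, $\{m\in M:t\overline m\in N\}$ is empty or a filter, and if it meets $\Psi$ then $t\in N$. Since $[\overline{g_i}]\le q_i$, we get $\mathbf 1\le[\overline{z_n}]\le\tau_n^\partial(q)$ for $n\notin X$. Finally $e_1e_2e_3e_4\notin N$, because $\varepsilon\not\sqsubseteq\varepsilon$. ∎

*Proof of Theorem 3.* By Lemma 7, some nonempty proper subset $X$ of $\mathbb N$ is realised in none of the given lattices. Take the subalgebra generated by the quadruple of Lemma 8. A unital embedding would carry it to a quadruple realising $X$. ∎

In particular, the hypothesis of computability cannot simply be dropped from the second part of Theorem 2.

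### 6.2 Bounds

Theorem 2 does not claim to preserve $\top$ or $\bot$, and neither can be added to it. If $\mathbf 1=\Sigma^*$, then $L$ is closed under inserting letters. Over a finite alphabet such a language is regular, by Higman's lemma [11]. So an infinite algebra with $1=\top$ has no unital embedding that preserves $\top$. For $\bot$ the obstacle is finite, and applies to every alphabet.

**Proposition 1.** *There is a residuated lattice with six elements that has no unital embedding preserving $\bot$ in any $\mathfrak B(L)$, over any alphabet.*

*Proof.* Take the five element lattice with three atoms $x,y,z$. Add a new greatest element as the unit, and let all products of other elements be $\bot$. This is a residuated lattice in which $\bot/\bot=1$, $x\wedge y=\bot$, and $(x\vee z)\wedge(y\vee z)\not\le z$.

Suppose the two equations hold for concepts $x,y,z$. The first gives $\mathbf 1=\Sigma^*$, so $L=Z$. Let $(l,r)$ accept $z$. Then $lzr\subseteq Z\subseteq x$ and $lxr\subseteq x$. The set $\{w:lwr\in x\}$ is closed, so $l(x\vee z)r\subseteq x$. Likewise $l(y\vee z)r\subseteq y$. Thus for every $w\in(x\vee z)\wedge(y\vee z)$ we have $lwr\in x\wedge y=L$. This proves $(x\vee z)\wedge(y\vee z)\le z$. ∎

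## 7 Relation to grammars

### 7.1 Categorial grammars

A sequent of the full Lambek calculus is read as an inequality, with an empty antecedent read as the unit. The calculus is *strongly complete* for a class of algebras if a sequent is derivable from a set of hypotheses whenever it holds under every assignment, in those algebras, that satisfies them. There are countably many variables.

**Corollary 1.** *For sequents in $\circ,\backslash,/,\wedge,\vee,\top,\bot$, the full Lambek calculus is strongly complete for the single algebra $\mathfrak B(U)$.*

*Proof.* If a sequent is not derivable from the hypotheses, their Lindenbaum algebra is a countable, nontrivial, bounded residuated lattice with an assignment that satisfies them and refutes it. Apply Theorem 1, whose last clause deals with empty antecedents. ∎

The same proof covers positive iteration $x^+=\bigvee_{n\ge1}x^n$ in infinitary action logic, since the embedding preserves infinite joins.

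**Corollary 2.** *For sequents in $\circ,\backslash,/,\wedge,\vee,1$, the calculus is strongly complete for the concept lattices of languages over two letters, but not for those of any countable family of languages. There is a single context free language over two letters whose concept lattice validates exactly the sequents derivable without hypotheses.*

*Proof.* The first claim follows from Theorem 2. For the second, choose a set $X$ that is not realised in the family, and take the inequalities $1\le\tau_n(p)$ and $1\le\tau^\partial_n(q)$ of Definition 5 as hypotheses. They entail $x_1x_2x_3x_4\le1$ in the family, but by Lemma 8 this sequent is not derivable from them.

For the last claim, list all finite residuated lattices effectively. In their product, the elements equal to $1$ at all but finitely many coordinates form a computable subalgebra, which contains a copy of each factor. Apply Theorem 2 to it. By the finite model property [12], every underivable sequent fails in one of the factors. ∎

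Kuznetsov also considers the calculus in which antecedents must be nonempty. Its models are *positive* concept lattices, where strings range over $\Sigma^+$ but either half of a context may be empty. He proves completeness with a nonstandard interpretation of $\bot$, and leaves open whether it holds when $\bot$ is the least concept [4, Section 2]. It fails, even without hypotheses.

**Proposition 2.** *Let $n=(\top\backslash\bot)\wedge(\bot/\top)$. The sequent*

$$x\wedge\big((y\wedge n)\vee(z\wedge n)\big)\to(x\wedge y)\vee(x\wedge z)$$

*holds in every positive concept lattice, but is not derivable in the calculus with nonempty antecedents.*

*Proof.* Every context other than $(\lambda,\lambda)$ accepts $n$. So the only closed subsets of $n$ are $n$ and $n\cap L$. Hence $y\wedge n$ and $z\wedge n$ are comparable, and the sequent holds.

The calculus is sound for bounded residuated lattices that are not required to have a unit [4]. Take the five element lattice with atoms $x,y,z$, and let every product be $\bot$. Then $n=\top$, the left side is $x$, and the right side is $\bot$. ∎

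### 7.2 Lattice grammars

We now return to the formalism of [1]. For a finite set $F$ of contexts containing $(\lambda,\lambda)$, the partial lattice $\mathfrak B(L,F)$ has as its elements the sets of strings accepted by all the contexts in some subset of $F$. The product $X\circ Y$ is the least element containing $XY$.

If $|w|\le1$, then $\phi(w)$ is the least element containing $w$. Otherwise it is the meet of $\phi(u)\circ\phi(u')$ over all factorisations $w=uu'$ into nonempty strings. The class $\mathcal L$ consists of the languages with $L=\{w:\phi(w)\subseteq L\}$ for some $F$. The inclusion from right to left always holds, as $w\in\phi(w)$. A learning algorithm for these grammars is given in [13].

**Proposition 3.** *Some context free language in $\mathcal L$ has a concept lattice in which every nontrivial separable residuated lattice embeds.*

*Proof.* Let $Y_1,\dots,Y_k$ be the yields of the nonterminals of a grammar for $U$ in Chomsky normal form. Take new letters $e,m_0,\dots,m_k$. Put $T=\{a,b,e\}^*$ and $Y_0=TeT$, and define

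$$V=U\cup Y_0\cup\bigcup_{i=0}^k m_i\,(Y_i\cup\{m_i\}).$$

The contexts $(e,\lambda)$, $(m_i,\lambda)$ and $(\lambda,m_i)$ accept exactly $T$, $Y_i\cup\{m_i\}$ and $\{m_i\}$ respectively. Let $F$ consist of these and $(\lambda,\lambda)$. Then $T$, $V$, each $Y_i$ and each $\{m_i\}$ belong to $\mathfrak B(V,F)$.

These sets serve as the nonterminals of a grammar for $V$ in Chomsky normal form. We use the rules for $U$, together with $T\to a\mid b\mid e\mid TT$, $Y_0\to e\mid TY_0\mid Y_0T$ and $\{m_i\}\to m_i$. The start symbol $V$ has the right hand sides of $U$ and $Y_0$, and also $\{m_i\}Y_i$ and $\{m_i\}\{m_i\}$. Each rule is a true inclusion between sets. By induction on derivations, $\phi(w)\subseteq X$ whenever $X$ derives $w$. So $V\in\mathcal L$.

By Theorem 1 it suffices to show that $X\mapsto X\cup Y_0$ embeds $\mathfrak B(U)$ in $\mathfrak B(V)$. A context that accepts one string of $Y_0$ has the form $(l,r)$ or $(m_0l,r)$ with $l,r\in T$, and so accepts all of $Y_0$. On $\{a,b\}^*$ it accepts everything, or nothing, or exactly what it accepted for $U$. Conversely, $X\cup Y_0$ is the set accepted by $(e,\lambda)$ together with the contexts of $X$ for $U$.

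Therefore, if $W\subseteq\{a,b\}^*$ and $W_0\subseteq Y_0$ are nonempty, the closure of $W\cup W_0$ for $V$ is the union of $Y_0$ and the closure of $W$ for $U$. Every concept of $U$ contains $E$ and so is nonempty. It follows that products and nonempty joins are preserved. Injectivity and the preservation of meets and residuals follow directly from their definitions. ∎

## 8 Conclusion

Clark's theorem gives the laws of residuated lattices as laws of syntactic concepts. We have shown that, for the product, the residuals and the lattice operations, there are no further universal laws, even for one particular context free language. This remains so when a finite part of the lattice is enough to define the language. Any additional law of this kind that a learner relies on is therefore a real restriction on the languages that it can learn.

The unit behaves differently. It is shared by all subalgebras of a concept lattice, and Lemma 7 turns this into a limit on which algebras can occur together. Context free languages still give unital representations of all computable algebras, and so capture all the equations with the unit, but they do not capture consequence from infinite sets of hypotheses. We leave open whether they capture consequence from finite sets of hypotheses that mention the unit.
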